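# CONE BASED RESTART AND THE WORST-CASE RATE OF RESTARTED ACCELERATED GRADIENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kizilkale, Chandrasekaran and Gu proposed to restart a momentum method when the gradient leaves a cone around the gradient at the last restart. They also asked for an analysis covering a larger class of restart tests. For Nesterov's method we give such an analysis and determine the worst-case rate of the cone test. Every restart rule that waits until the gradient has changed by a fraction $\eta$ of its norm has error $O(\eta^{-2/3}N^{-4/3})$ after $N$ steps on smooth convex functions. Cone based restart attains this bound. For a fixed cone and condition number $\kappa$, its complexity is $\Theta(\kappa^{3/4}\log(1/\varepsilon))$, although on quadratics it has the optimal order $\sqrt\kappa\log(1/\varepsilon)$. Finally we extend the general upper bounds to non-smooth composite functions.

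**Key words.** Accelerated gradient, adaptive restart, cone based restart, worst-case complexity.

**AMS subject classifications.** 90C25, 90C60, 68Q25

## 1. Introduction.

On smooth convex functions, Nesterov's method [13] improves the $O(1/N)$ error of gradient descent to $O(1/N^2)$. The momentum responsible for this also carries the iterates past the minimizer, so in practice it is erased whenever some cheap test fires. The best known tests watch the function value or the angle between gradient and momentum [14], or the speed [17].

Kizilkale, Chandrasekaran and Gu [11] introduced another test. It stores the gradient at the last restart and fires when the current gradient leaves a fixed cone around it. They study linear convergence, but their guaranteed relative decrease per restart is of order $\kappa^{-2}$, where $\kappa$ is the condition number. This leaves open whether the method is any faster than gradient descent. They close by suggesting that one analysis might cover many restart rules.

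The difficulty is that a test may fire too often, and a method that restarts at every step is gradient descent. For the gradient test, an accelerated bound was proved in one dimension [12], and a linear rate with complexity proportional to $\kappa$ in general [3]. That test can also fail to fire at all [4]. Burns and Liang [6] list the optimality of the function, gradient and speed tests as open. Schemes that are optimal, or nearly so, do exist [1, 15, 16, 18]. They are built around schedules, parallel runs or measured decrease, and their analyses do not apply to a geometric test.

In this paper we use only one property of the test: it does not fire while the gradient is nearly constant. We prove that this alone guarantees the rate $N^{-4/3}$ (Theorem 3.5). We then show that cone based restart attains this rate (Theorem 4.5), so the exponent is exact both for that test and for the class as a whole. With Theorems 4.2 and 4.4 this gives the following picture for a fixed cone. The last two columns count steps per digit of accuracy.

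| Method | Convex | Strongly convex | Quadratic |
|---|---|---|---|
| Gradient descent, step $1/L$ | $N^{-1}$ | $\kappa$ | $\kappa$ |
| Cone based restart | $\Theta(N^{-4/3})$ | $\Theta(\kappa^{3/4})$ | $O(\sqrt\kappa)$ |
| Optimal methods | $N^{-2}$ | $\sqrt\kappa$ | $\sqrt\kappa$ |

The exponent has a simple explanation. Suppose $n$ coordinates slide down equal slopes. After about $\sqrt n$ steps, one coordinate that hits a wall produces a force comparable to the whole gradient, and the test fires. Only that coordinate is used up, so this can happen about $n$ times. The method then spends $n^{3/2}$ steps on a distance that gradient descent covers in $n^2$ steps. Most of our work goes into proving that nothing worse can happen, even when long and short runs between restarts are mixed.

## 2. The Algorithm.

Until Section 5, $f:\mathbb R^n\to\mathbb R$ is convex, has an $L$-Lipschitz gradient, and attains its minimum $f^*$ on a set $X^*$.

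**Definition 2.1.** *The function $f$ has quadratic growth if, for some $0<\mu\le L$,*
$$f(x)-f^*\ge\tfrac\mu2\operatorname{dist}(x,X^*)^2\quad\text{for all }x.$$
*We then write $\kappa=L/\mu$.*

Every $\mu$-strongly convex function has this property.

**Definition 2.2.** *An epoch starts from a point $x_0=y_0$ and computes*
$$g_k=\nabla f(y_k),\qquad x_{k+1}=y_k-g_k/L,\qquad y_{k+1}=x_{k+1}+\beta_{k+1}(x_{k+1}-x_k),$$
*where $\beta_k=(k-1)/(k+2)$. It has length $T\ge1$ if the next epoch starts from $x_T$. Its variation is*
$$V=\max_{0\le k\le T}\|g_k-g_0\|.$$

The variation includes $g_T$, so a test may inspect this gradient and then discard it. We write $x^{(N)}$ for the iterate after $N$ steps in total, which costs at most $2N$ gradients, and $R=\operatorname{dist}(x^{(0)},X^*)$. If some $g_k=0$, the method stops at the minimizer $x_{k+1}$ and all later iterates equal it.

**Definition 2.3.** *Let $0<\eta\le1$. A restart rule is $\eta$-justified if $V\ge\eta\|g_0\|$ in every epoch that it ends.*

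Nothing else is required. The rule may be randomized, may use the whole history, and may know $f$.

**Algorithm 1** Accelerated gradient with cone based restart

```
Choose x_0 ∈ R^n and c ∈ (1/√2, 1)
y_0 = x_0,  k = 0
repeat
    g_k = ∇f(y_k)
    if g_k^T g_0 < c ‖g_k‖ ‖g_0‖ then
        x_0 = x_k,  y_0 = x_k,  k = 0
    else
        x_{k+1} = y_k − g_k / L
        y_{k+1} = x_{k+1} + β_{k+1} (x_{k+1} − x_k)
        k = k + 1
    end if
```

The test and the range of $c$ are those of [11, Algorithm 2]. As there, a restart falls back on the plain gradient step from the last accepted query point. We apply the test to Nesterov's update, which is Definition 2.3 of [11]. That paper works with the simpler heavy ball update, which with constant parameters does not accelerate in general [8].

In the proofs we replace $f$ by $f/L$, so that $L=1$. Put
$$v_1=1,\qquad v_k=\frac{k+2}4\ \ (k\ge2),\qquad \tau_k=v_1+\dots+v_k=\frac{k^2+5k+2}8 .$$
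On a linear function of unit slope, $v_k$ is the length of step $k$ and $\tau_k$ is the distance travelled. For $k\ge1$,
$$v_{k+1}=1+\beta_kv_k,\qquad v_{k+1}^2\le\tau_k,\qquad k^2/8\le\tau_k\le(k+1)^2/4. \tag{1}$$
Define $p_k$ by $x_{k-1}-x_k=v_kp_k$, and let $w_k=g_k-p_k$. The update rule becomes
$$p_1=g_0,\qquad p_{k+1}=p_k+w_k/v_{k+1}. \tag{2}$$
Thus $p_k$ is a convex combination of $g_0,\dots,g_{k-1}$.

**Lemma 2.4.** *The cone test is $\sqrt{1-c^2}$-justified. The gradient test $g_k^T(x_{k+1}-x_k)>0$ and the function test $f(x_{k+1})>f(x_k)$ are $1/\sqrt2$-justified. The speed test $\|x_{k+1}-x_k\|<\|x_k-x_{k-1}\|$, used for $k\ge2$, is $1/9$-justified. In each case the restart may be from $x_k$ or from $x_{k+1}$.*

*Proof.* The cone contains the ball of radius $\sqrt{1-c^2}\|g_0\|$ around $g_0$. This proves the first claim.

If $V\le\|g_0\|/\sqrt2$, then any two convex combinations of $g_0,\dots,g_k$ have a nonnegative inner product. But the gradient test gives $g_k^Tp_{k+1}<0$. The function test gives $g_k^Tp_k<0$, since $f(x_{k+1})\le f(y_k)\le f(x_k)+g_k^T(y_k-x_k)$.

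The speed test says $\|v_{k+1}p_k+w_k\|<v_k\|p_k\|$. Hence $2V\ge\|w_k\|>\|p_k\|/4\ge(\|g_0\|-V)/4$. ∎

We need inequalities that are exact on linear functions. For this we use the known fact that a gradient step on $f$ is a proximal step on another convex function, which makes an epoch an accelerated proximal point method of the kind introduced in [9]. Write $G(y)=\nabla f(y)$ and $y^+=y-G(y)$.

**Lemma 2.5.** *There are $\theta\in[0,1)$ and convex functions $h_p$, $p\in\mathbb R^n$, finite at every point $y^+$, such that for all $u,y,p$*
$$h_p(u)\ge h_p(y^+)+G(y)^T(u-y^+)-\tfrac\theta2\|G(y)-p\|^2. \tag{3}$$
*The function $h=h_0$ satisfies $f\le h$ and $h(y^+)\le f(y)$. One can take $\theta=0$.*

*Proof.* For every $p$ let $h_p$ be the deconvolution [10]
$$h(x)=\sup_w\{f(x+w)-\tfrac12\|w\|^2\}.$$
It is convex and $h\ge f$. The expression in braces is concave in $w$, and for $x=y^+$ it is stationary at $w=g=G(y)$. So $h(y^+)=f(y)-\frac12\|g\|^2$. By convexity of $f$,
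$$h(u)\ge f(u+g)-\tfrac12\|g\|^2\ge h(y^+)+g^T(u-y^+).\qquad∎$$

We keep $\theta$ and the index $p$ because Section 5 needs them. On a first reading one may take $\theta=0$ and $h_p=h$.

Note that $h=f^*$ on $X^*$. With $p=0$, inequality (3) implies
$$h(y^+)-h(u)\le G(y)^T(y-u)-\tfrac12\|G(y)\|^2=\tfrac12\|y-u\|^2-\tfrac12\|y^+-u\|^2. \tag{4}$$
The next lemma collects the standard consequences [5].

**Lemma 2.6.** *Let $x^*\in X^*$ and $\|x_0-x^*\|\le r$. For $k\ge1$ the points $x_k,y_k$ are within distance $r$ of $x^*$, and*
$$h(x_k)\le h(x_1)\le f(x_0),\qquad h(x_k)-f^*\le\min\Big\{\frac{2r^2}{(k+1)^2},\ r\|g_0\|\Big\}.$$

*Proof.* Inequality (4) with $y=y_k$ and $u=x_k$ gives
$$h(x_{k+1})+\tfrac12\|x_{k+1}-x_k\|^2\le h(x_k)+\tfrac12\beta_k^2\|x_k-x_{k-1}\|^2 .$$
Since $\beta_1=0$, the first chain follows. With $y=x_0$ and $u=x^*$, (4) gives $h(x_1)-f^*\le r\|g_0\|$.

Let $t_k=(k+1)/2$, $z_0=x_0$ and $z_k=x_{k-1}+t_k(x_k-x_{k-1})$. Apply (4) with $y=y_k$ and $u=(1-1/t_{k+1})x_k+x^*/t_{k+1}$. Since $t_1=1$ and $t_{k+1}^2-t_{k+1}\le t_k^2$, induction gives
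$$t_k^2(h(x_k)-f^*)+\tfrac12\|z_k-x^*\|^2\le\tfrac12r^2 .$$
Finally, $x_k$ and $y_k$ are convex combinations of $z_0,\dots,z_k$. ∎

## 3. Convergence rate of justified restart.

We first study a single epoch. Define $Q_1=0$ and, for $k\ge1$,
$$\hat Q_k=Q_k-w_k^T(x_k-x_{k+1})+\tfrac\theta2\|w_k\|^2,\qquad Q_{k+1}=(1-1/v_{k+1})\hat Q_k. \tag{5}$$
By (2), for every $p$ and with $v=v_{k+1}$,
$$v\|p_{k+1}-p\|^2=(v-1)\|p_k-p\|^2+\|g_k-p\|^2-(1-1/v)\|w_k\|^2. \tag{6}$$
The first lemma says that $p_k$ is an approximate subgradient at $x_k$. It averages affine minorants, as in Nesterov's estimate sequences.

**Lemma 3.1.** *For $k\ge1$ we have $Q_k,\hat Q_k\ge0$ and, for all $u,p$,*
$$h_p(u)\ge h_p(x_k)+p_k^T(u-x_k)-Q_k-\tfrac\theta2v_k\|p_k-p\|^2. \tag{7}$$

*Proof.* For $k=1$, (7) is (3). Assume (7) for $k$. Bound $h_p(x_k)$ from below by (3) with $y=y_k$. This gives
$$h_p(u)\ge h_p(x_{k+1})+p_k^T(u-x_{k+1})-\hat Q_k-\tfrac\theta2\big(v_k\|p_k-p\|^2+\|g_k-p\|^2-\|w_k\|^2\big).$$
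The choice $u=x_{k+1}$, $p=p_k$ shows that $\hat Q_k\ge0$, and so $Q_{k+1}\ge0$.

Now let $v=v_{k+1}$. Add $1-1/v$ times the last display to $1/v$ times (3) with $y=y_k$. By (6) and $v_k\le v$, the result implies (7) for $k+1$. ∎

**Lemma 3.2.** *Consider an epoch of length $T$ and let $\tau=\tau_T$. There is a number $m$ such that*
$$h_p(x_0)-h_p(x_T)-p^T(x_0-x_T)+\tfrac\tau2\|p\|^2\ge m\quad\text{for all }p, \tag{8}$$
$$m\ge\tfrac\tau2\|p_T\|^2+Q_T+\tfrac{1-\theta}2\sum_{k=1}^{T-1}\|w_k\|^2. \tag{9}$$

*Proof.* Put $w_0=0$ and write $v=v_{k+1}$. The left side of (8) is the sum over $0\le k<T$ of
$$h_p(x_k)-h_p(x_{k+1})-v\,p^Tp_{k+1}+\tfrac v2\|p\|^2 .$$
By (3), this term is at least
$$v\,g_k^Tp_{k+1}-\tfrac v2\|p_{k+1}\|^2+\tfrac v2\|p_{k+1}-p\|^2-\tfrac\theta2\|g_k-p\|^2 .$$
We have $g_k=p_{k+1}+(1-1/v)w_k$. Also $\|g_k-p\|^2\le v\|p_{k+1}-p\|^2+(1-1/v)\|w_k\|^2$, by (6) for $k\ge1$ and trivially for $k=0$. So the term is at least
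$$m_k=\tfrac v2\|p_{k+1}\|^2+(v-1)w_k^Tp_{k+1}-\tfrac\theta2(1-1/v)\|w_k\|^2 .$$
Thus (8) holds with $m=m_0+\dots+m_{T-1}$.

We have $m_0=\frac{\tau_1}2\|p_1\|^2$. For $k\ge1$, (2) gives
$$\tfrac{\tau_{k+1}}2\|p_{k+1}\|^2-\tfrac{\tau_k}2\|p_k\|^2=\tfrac v2\|p_{k+1}\|^2+\tfrac{\tau_k}v\,w_k^Tp_{k+1}-\tfrac{\tau_k}{2v^2}\|w_k\|^2,$$
and (5) gives $v\,w_k^Tp_{k+1}=Q_k-\hat Q_k+\frac\theta2\|w_k\|^2$. Therefore
$$m_k=\tfrac{\tau_{k+1}}2\|p_{k+1}\|^2-\tfrac{\tau_k}2\|p_k\|^2+a_k(\hat Q_k-Q_k)+\tfrac{(1-\theta)\tau_k}{2v^2}\|w_k\|^2,$$
where
$$a_k=\frac{\tau_{k+1}}{v_{k+1}^2}-1=1+\frac{2(k-1)}{(k+3)^2}.$$
Here $a_k\ge1$. For $k\ge2$ we have $a_kQ_k=a_k\frac{k-2}{k+2}\hat Q_{k-1}\le\hat Q_{k-1}$. Since $Q_1=0$, telescoping gives $\sum_{k=1}^{T-1}a_k(\hat Q_k-Q_k)\ge Q_T$. Summing the $m_k$ and using $\tau_k\ge v_{k+1}^2$ proves (9). ∎

To connect different epochs, call $(p,\epsilon)$ a *certificate* at a point $x$ of the form $y^+$ if
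$$h_p(u)\ge h_p(x)+p^T(u-x)-\epsilon\quad\text{for all }u .$$
Taking $u=x$ shows $\epsilon\ge0$. For $\lambda>0$ let
$$E(x,\lambda)=\inf\{\epsilon+\tfrac\lambda2\|p\|^2:\ (p,\epsilon)\text{ is a certificate at }x\}.$$
Then $E(x,\lambda)/\lambda$ is nonincreasing in $\lambda$. The certificate $(0,h(x)-f^*)$ shows that $0\le E(x,\lambda)\le h(x)-f^*$.

In the smooth case $E$ is the gap between $h$ and its Moreau envelope. The next lemma is modelled on De Giorgi's energy dissipation inequality for gradient flows [2].

**Lemma 3.3.** *In every epoch after the first, with $\tau=\tau_T$ and for all $\lambda>0$,*
$$E(x_0,\lambda+\tau)\ge E(x_T,\lambda)+\tfrac23E(x_T,\tfrac32\tau)+\tfrac{1-\theta}{24}V^2. \tag{10}$$

*Proof.* If $(p,\epsilon)$ is a certificate at $x_0$, then by (8) the pair $(p,\epsilon+\frac\tau2\|p\|^2-m)$ is a certificate at $x_T$. Hence
$$E(x_0,\lambda+\tau)\ge E(x_T,\lambda)+m .$$

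To bound $m$ from below we build a certificate that uses $g_T$. Write $v=v_{T+1}$, $w=w_T$, and set
$$\delta=\frac v{3\tau}\le\frac13,\qquad p=p_T+\delta w,\qquad \epsilon=Q_T+\tfrac\theta{18}\|w\|^2 .$$
By (1) we have $v_T\delta^2\le1/9$, so (7) gives
$$h_p(u)\ge h_p(x_T)+p_T^T(u-x_T)-\epsilon .$$
Use this at $u=x_{T+1}$ to bound $h_p(x_{T+1})$ in (3) with $y=y_T$. Since $\|g_T-p\|\le\|w\|$, we get
$$h_p(u)\ge h_p(x_T)+g_T^T(u-x_T)-\epsilon-(\hat Q_T-Q_T).$$
Average the two inequalities with weights $1-\delta$ and $\delta$. This shows that $(p,\epsilon+\delta(\hat Q_T-Q_T))$ is a certificate at $x_T$. Moreover,
$$\tfrac{3\tau}4\|p\|^2\le\tfrac{3\tau}4\|p_T\|^2+\tfrac v2w^Tp_T+\tfrac1{12}\|w\|^2,\qquad v\,w^Tp_T=Q_T-\hat Q_T-(1-\tfrac\theta2)\|w\|^2 .$$
Therefore
$$\begin{aligned}E(x_T,\tfrac32\tau)&\le\tfrac{3\tau}4\|p_T\|^2+Q_T+(\tfrac12-\delta)(Q_T-\hat Q_T)-\big(\tfrac5{12}-\tfrac{11\theta}{36}\big)\|w\|^2\\&\le\tfrac32\big(\tfrac\tau2\|p_T\|^2+Q_T\big)-\tfrac5{12}(1-\theta)\|w\|^2 .\end{aligned}$$
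With (9) this gives
$$m\ge\tfrac23E(x_T,\tfrac32\tau)+\tfrac{1-\theta}4\sum_{k=1}^T\|w_k\|^2 .$$

Finally, (2) gives $g_k-g_0=w_k+\sum_{i=1}^{k-1}w_i/v_{i+1}$, and $\sum_{i\ge1}v_{i+1}^{-2}<5$. By the Cauchy–Schwarz inequality, $V^2\le6\sum_{k=1}^T\|w_k\|^2$. ∎

If all epochs had equal length, we could take $\lambda=\frac32\tau$ and telescope $E(x,\lambda)/\lambda$. In general the useful value of $\lambda$ changes from one epoch to the next, so we let it be random. The following lemma holds for arbitrary restart times.

**Lemma 3.4.** *Consider consecutive epochs, not including the first, with lengths $T_j$ and variations $V_j$. Suppose that $h-f^*\le\Delta$ at the point where they start, and let $S=\sum_j\tau_{T_j}$. Then*
$$\sum_jT_j\sqrt{V_j}\le31\,(1-\theta)^{-1/4}\Delta^{1/4}S^{1/2}.$$

*Proof.* Number the epochs $1,\dots,J$, and let epoch $j$ run from $\hat x_{j-1}$ to $\hat x_j$. Write
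$$s_j=\tau_{T_j},\qquad D_j=\tfrac{1-\theta}{24}V_j^2,\qquad W_j(\lambda)=E(\hat x_j,\lambda)/\lambda .$$
Define random variables as follows. Let $\Lambda_0=S$. Given $\Lambda_{j-1}$, put $M_j=\max(\Lambda_{j-1},\frac52s_j)$ and
$$\Lambda_j=\begin{cases}\frac32s_j&\text{with probability }s_j/M_j,\\ M_j-s_j&\text{otherwise.}\end{cases}$$
Apply (10) with $\lambda=M_j-s_j$ and divide by $M_j$. We obtain
$$W_{j-1}(\Lambda_{j-1})\ge W_{j-1}(M_j)\ge\mathbb E[W_j(\Lambda_j)\mid\Lambda_{j-1}]+D_j/M_j .$$
Let
$$\Omega_j(t)=\mathbb E\min(1,t/\Lambda_j),\qquad \omega_j=\Omega_{j-1}(\tfrac52s_j)=\tfrac52s_j\,\mathbb E[1/M_j].$$
Taking expectations and summing gives
$$\sum_j\omega_jD_j/s_j\le\tfrac52W_0(S)\le\tfrac52\Delta/S. \tag{11}$$

It remains to show that the weights $\omega_j$ are not often small. For $t\ge\frac32s_j$,
$$\Omega_j(t)=\mathbb E\,\frac{s_j+\min(M_j-s_j,t)}{M_j}=\mathbb E\min\Big(1,\frac{t+s_j}{M_j}\Big)=\Omega_{j-1}(t+s_j).$$
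Since $\Lambda_j\ge\frac32s_j$, the function $\Omega_j$ is linear on $[0,\frac32s_j]$, where it rises from $0$ to $\omega_j$. Also $\Omega_{j-1}\le\omega_j$ on $[0,\frac52s_j]$. Consider the finite nonnegative integrals
$$I_j=\int_0^\infty\big(\Omega_j(t)^{-1/3}-1\big)\,dt .$$
In $I_{j-1}-I_j$ the tails cancel, and so
$$I_{j-1}-I_j\ge\tfrac52s_j\big(\omega_j^{-1/3}-1\big)-\big(\tfrac94s_j\omega_j^{-1/3}-\tfrac32s_j\big)=\tfrac14s_j\omega_j^{-1/3}-s_j .$$
As $I_0=S/2$, summation gives
$$\sum_js_j\omega_j^{-1/3}\le6S. \tag{12}$$

By Hölder's inequality, (11) and (12),
$$\sum_js_j^{1/2}D_j^{1/4}=\sum_j\Big(\frac{\omega_jD_j}{s_j}\Big)^{1/4}\big(s_j\omega_j^{-1/3}\big)^{3/4}\le(540\,\Delta)^{1/4}S^{1/2}.$$
The claim follows from $s_j\ge T_j^2/8$ and $(64\cdot24\cdot540)^{1/4}<31$. ∎

We can now prove the general upper bound.

**Theorem 3.5.** *For every $\eta$-justified restart rule and every $N\ge1$,*
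$$f(x^{(N)})-f^*\le\frac{900\,LR^2}{\eta^{2/3}N^{4/3}} .$$

*Proof.* We prove the bound with $\bar\eta=\eta\sqrt{1-\theta}$ in place of $\eta$. Let $x^*$ be the minimizer nearest to $x^{(0)}$, and assume $\varepsilon=h(x^{(N)})-f^*>0$. For each epoch $j$ before the one that produces $x^{(N)}$, let $H_j$ be the value of $h-f^*$ at its end.

By Lemma 2.6 all iterates stay within distance $R$ of $x^*$, the $H_j$ are nonincreasing, and
$$\varepsilon\le H_j\le\frac{2R^2}{(T_j+1)^2},\qquad V_j\ge\frac{\eta H_j}R. \tag{13}$$

We claim that for $j\ge2$, with $\tau=\tau_{T_j}$,
$$H_{j-1}-H_j\ge\frac{\tau H_j^2}{3R^2}. \tag{14}$$
By (8) with $p=0$, the left side is at least $m$. By (7) with $p=0$ and $u=x^*$, together with (9),
$$H_j\le m+R\sqrt{2m/\tau}.$$
By (1) and (13), $\tau H_j\le R^2/2$. So $m<\tau H_j^2/(3R^2)$ would give $H_j<(\frac16+\sqrt{2/3})H_j$, which is false. This proves (14).

Now fix $\Delta=2^i\varepsilon$ with $i\ge1$, and put $K=R^2/\Delta$. The epochs with $\Delta/2\le H_j<\Delta$ are consecutive. If there are any, then by (13) we have $K\ge1$, and the first of them has length at most $2\sqrt K$. For the remaining ones, (14) gives $S\le6K$ and (13) gives $V_j\ge\eta\Delta/(2R)$. By Lemma 3.4 their total length is at most $31\sqrt{12}\,\bar\eta^{-1/2}K^{3/4}$. The whole group therefore has at most $110\,\bar\eta^{-1/2}K^{3/4}$ steps.

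By Lemma 2.6, the epoch that produces $x^{(N)}$ contributes at most $\sqrt{2R^2/\varepsilon}$ steps, and $\varepsilon\le R^2$. Summing over $i$ gives
$$N\le163\,\bar\eta^{-1/2}(R^2/\varepsilon)^{3/4}.$$
Since $163^{4/3}<900$ and $f\le h$, the theorem follows. ∎

## 4. Cone based restart.

In this section the method is Algorithm 1, and
$$\eta=\sqrt{1-c^2},\qquad \gamma=2c^2-1>0 .$$
Theorem 3.5 limits the damage from early restarts. For a linear rate we must also show that the test does not fire too late.

**Lemma 4.1.** *Under quadratic growth, every epoch has at most $27\sqrt{\kappa/\gamma}$ steps.*

*Proof.* Suppose that $i\ge2$ and that $g_0,\dots,g_{2i}$ are nonzero and lie in the cone. Any two vectors $a,b$ in the cone satisfy $a^Tb\ge\gamma\|a\|\|b\|$. By (2), the vectors $x_{k-1}-x_k$ and $x_k-y_k$ lie in the cone for $k\le2i$. So (4) with $y=y_k$ and $u=x_k$ shows that $h(x_k)$ is nonincreasing in this range.

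Let $s=\|g_l\|=\min_{k<i}\|g_k\|$ and $H=h(x_{l+1})-f^*$. Apply (4) with $y=y_l$ and with $u$ the minimizer nearest to $x_{l+1}$. This gives $H\le s\sqrt{2\kappa H}+s^2/2$, and so $H\le3\kappa s^2$. Hence the minimizer $\bar x$ nearest to $x_i$ satisfies $\|x_i-\bar x\|\le\sqrt6\,\kappa s$.

By (4), $g_{2i}^T(y_{2i}-\bar x)\ge0$. Therefore
$$\gamma\|x_i-y_{2i}\|\le\frac{g_{2i}^T(x_i-y_{2i})}{\|g_{2i}\|}\le\|x_i-\bar x\|\le\sqrt6\,\kappa s .$$

On the other hand, let $d_k$ be the component of $x_{k-1}-x_k$ along $g_0$. Then $d_i\ge v_ics\ge ics/4$ and $d_{k+1}\ge\beta_kd_k$. Also
$$\beta_i\cdots\beta_{2i-1}=\frac{i^2-1}{2(4i^2-1)}\ge\frac1{10}.$$
So $\|x_i-y_{2i}\|\ge d_{i+1}+\dots+d_{2i}\ge i^2cs/40$.

The two bounds give $i\le12\sqrt{\kappa/\gamma}$. In an epoch with $T\ge6$ steps we may take $i=\lfloor T/2\rfloor-1$, and then $T\le2i+3$. Shorter epochs satisfy the claim trivially. ∎

**Theorem 4.2.** *Under quadratic growth, Algorithm 1 satisfies*
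$$f(x^{(N)})-f^*\le2^{-\lfloor N/B\rfloor}\big(f(x^{(0)})-f^*\big),\qquad B=465\,\eta^{-1/2}\kappa^{3/4}+27\sqrt{\kappa/\gamma}.$$

*Proof.* The starting point $x_0$ of any epoch has $\operatorname{dist}(x_0,X^*)^2\le2\kappa(f(x_0)-f^*)$. Apply Theorem 3.5 to the run from this point. Since $3600^{3/4}<465$, the error is at most half of $f(x_0)-f^*$ from step $465\,\eta^{-1/2}\kappa^{3/4}$ onward. By Lemma 4.1, within $B$ steps the method stops or starts an epoch with the error halved. By Lemma 2.6, no later iterate is worse than the start of that epoch. Repeating the argument proves the bound. ∎

### 4.1. Quadratic functions.

For $0<\lambda\le1$, let $X_k(\lambda)$ and $Y_k(\lambda)$ be the points $x_k$ and $y_k$ of an epoch on the scalar function $\lambda u^2/2$ started at $u=1$. They are polynomials in $\lambda$.

**Lemma 4.3.** *For $k\le T$ and $\tau=\tau_T$ we have $|X_k|\le1$, $|Y_k|\le1$, and*
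$$|1-Y_k|\le2\min(1,\tau\lambda),\qquad 1-X_T^2\ge\tfrac13\min(1,\tau\lambda).$$

*Proof.* Lemma 2.6 gives $|X_k|,|Y_k|\le1$. Hence $|p_i|\le\lambda$ for all $i$, and for $k\ge1$ we get $|1-Y_k|\le(\tau_k+\beta_kv_k)\lambda\le2\tau\lambda$.

If $\lambda=1$, then $X_T=0$. Otherwise $h(u)=\lambda'u^2/2$ with $\lambda'=\lambda/(1-\lambda)$. By (8), (9) and (7),
$$h(1)-h(X_T)\ge\tfrac\tau2p_T^2+Q_T\ge\max_u\Big\{h(X_T)-h(u)-\frac{(X_T-u)^2}{2\tau}\Big\}=\frac{\tau\lambda'}{1+\tau\lambda'}\,h(X_T).$$
Thus $1-X_T^2\ge\tau\lambda'/(1+2\tau\lambda')$, which implies the claim. ∎

**Theorem 4.4.** *Let $f$ be a convex quadratic whose nonzero Hessian eigenvalues lie in $[\mu,L]$, and let*
$$q=\exp\Big(-\frac{\eta\sqrt\gamma}{162\sqrt\kappa}\Big).$$
*At every restart of Algorithm 1, $\|\nabla f(x^{(N)})\|^2\le q^N\|\nabla f(x^{(0)})\|^2$.*

*If instead $f$ is any $\mu$-strongly convex function that is twice differentiable at its minimizer, then $\limsup_N\|\nabla f(x^{(N)})\|^{2/N}\le q$.*

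*Proof.* Let $A$ be the Hessian. In an epoch of length $T$ we have $g_T=Y_T(A)g_0$, and the next epoch starts with the gradient $g'=X_T(A)g_0$. Lemma 4.3 gives $(1-Y_T)^2\le12(1-X_T^2)$. Expanding $g_0$ in eigenvectors with nonzero eigenvalues, we obtain
$$\eta^2\|g_0\|^2\le\|g_T-g_0\|^2\le12\big(\|g_0\|^2-\|g'\|^2\big).$$
The same lemma gives $\|g_0\|^2-\|g'\|^2\ge\frac13\min(1,\tau_T/\kappa)\|g_0\|^2$. Take the geometric mean of the two bounds and use (1) and Lemma 4.1:
$$1-\frac{\|g'\|^2}{\|g_0\|^2}\ge\frac\eta6\min\big(1,\sqrt{\tau_T/\kappa}\big)\ge\frac{\eta\sqrt\gamma\,T}{162\sqrt\kappa}.$$
So $\|g'\|^2\le q^T\|g_0\|^2$, which proves the first statement.

In the second case let $A$ be the Hessian at the minimizer. The iterates converge and the epoch lengths are bounded. Hence $g_T=Y_T(A)g_0+o(\|g_0\|)$ and $g'=X_T(A)g_0+o(\|g_0\|)$. The same computation gives $\|g'\|^2\le(1+o(1))q^T\|g_0\|^2$. Between restarts, Lemma 2.6 gives $\|\nabla f(x_k)\|\le\kappa\|g_0\|$. ∎

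### 4.2. A worst-case example.

We now show that Theorems 3.5 and 4.2 are sharp. The example is built from one-sided Huber functions. Functions of this type are familiar worst cases for gradient descent [7].

**Theorem 4.5.** *Let $\kappa\ge\max(10^4,\eta^{-2})$ and $N\ge1$. There are a strongly convex function on some $\mathbb R^n$ with condition number $\kappa$, and a nonoptimal starting point, for which Algorithm 1 satisfies*
$$f(x^{(N)})-f^*\ge\frac1{2e}\exp\big(-10\,\eta^{1/2}\kappa^{-3/4}N\big)\big(f(x^{(0)})-f^*\big).$$
*Consequently, for every $N\ge100/\eta^2$ there is an instance with $R>0$ and*
$$f(x^{(N)})-f^*\ge\frac{LR^2}{900\,\eta^{2/3}N^{4/3}} .$$

*Proof.* Set
$$\mu=1/\kappa,\qquad \nu=(\kappa\eta^2)^{1/4}\ge1,\qquad T=1+\lceil7\nu\rceil,\qquad \tau=\tau_T .$$
Then $T+1\le10\nu$ and $\mu\tau\le25\nu^2/\kappa\le1/4$. Write $Y_k=Y_k(\mu)$ and $\rho=X_T(\mu)$. By Lemma 4.3, $\frac12\le Y_k\le1$ for $k\le T$. The gradients $\mu Y_k$ are therefore positive, the $Y_k$ decrease, and
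$$\mu\tau/2\le1-\rho\le\mu\tau. \tag{15}$$

*One coordinate.* Define $\phi$ by $\phi(0)=0$ and
$$\phi'(u)=\begin{cases}u,&u\le1,\\1+\mu(u-1),&u\ge1.\end{cases}$$
For $l\ge1$ define $u_l\ge1$ by $\phi'(u_l)=\rho^{1-l}/Y_{T-1}$. For $l\le0$ let $u_l=0$.

Run an epoch on $\phi$ from $u_l$, where $l\ge1$. On $[1,\infty)$ the function is a quadratic of curvature $\mu$, and $Y_k\phi'(u_l)\ge1$ for $k<T$. By induction, $y_k\ge1$ and
$$\phi'(y_k)=Y_k\,\phi'(u_l)\qquad(k<T). \tag{16}$$
If $l\ge2$, we also get $\phi'(x_T)=\rho\,\phi'(u_l)$, that is, $x_T=u_{l-1}$. If $l=1$, then $y_{T-1}=1$, and so $x_T=0=u_0$. In this case $p_T\ge1$, and the extrapolation runs into the steep part of $\phi$:
$$\phi'(y_T)=y_T=-\beta_Tv_Tp_T\le-(T-1)/4. \tag{17}$$

*The function.* Let $\sigma_l=\rho^{3l/2}$ and
$$f(\xi_1,\dots,\xi_n)=\sum_{l=1}^n\sigma_l^2\,\phi(\xi_l/\sigma_l).$$
This function is $\mu$-strongly convex, has a $1$-Lipschitz gradient, and has $f^*=0$. Within an epoch each $\xi_l/\sigma_l$ follows the scalar iteration on $\phi$. Start at $\xi_l=\sigma_lu_l$.

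We claim that epoch $j\le n$ has length $T$ and ends at $\xi_l=\sigma_lu_{l-j}$. Assume this for the earlier epochs. By (16), $g_k=Y_kg_0$ for $k<T$, so the test does not fire before step $T$. By (15) and (1),
$$\|g_0\|^2\le4\sigma_j^2\sum_{i\ge0}\rho^{3i}\rho^{-2i}\le\frac{64\,\kappa\,\sigma_j^2}{T^2}.$$
By (17), coordinate $j$ of $g_T$ equals $-b$ with $b\ge\sigma_j(T-1)/4$. Since $c^2>1/2$ and $(T-1)^4\ge2401\,\kappa\eta^2$, it follows that $\eta\|g_0\|\le cb$.

Let $\tilde g$ be the positive part of $g_T$. In each coordinate $y_T\le x_0$, so $0\le\tilde g\le g_0$. Hence $\eta\|\tilde g\|\le cb$, which gives
$$\|\tilde g\|^2\le c^2\big(b^2+\|\tilde g\|^2\big)\le c^2\|g_T\|^2 .$$
Coordinate $j$ contributes a negative term to $g_T^Tg_0$, so
$$g_T^Tg_0<\tilde g^Tg_0\le c\|g_T\|\|g_0\| .$$
The test fires at step $T$, and the claim follows.

*The rate.* After $j$ epochs the objective equals $\rho^{3j}F_{n-j}$, where $F_i=\sum_{l=1}^i\rho^{3l}\phi(u_l)$. These sums converge as $i\to\infty$, because $\phi(u_l)\le\phi'(u_l)^2/(2\mu)=O(\rho^{-2l})$.

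Put $J=\lceil N/T\rceil$ and take $n>J$ so large that $F_{n-J}\ge F_n/2$. The coordinates of the iterates are nonnegative and nonincreasing, so the objective never increases. By (15) and $\mu\tau\le1/4$ we have $\rho^3\ge e^{-4\mu\tau}$. Therefore
$$\frac{f(x^{(N)})}{f(x^{(0)})}\ge\tfrac12\rho^{3J}\ge\frac1{2e}\exp(-4\mu\tau N/T).$$
Since $T\ge8$, we have $4\tau/T\le T+1\le10\nu$. This proves the first bound.

For the second, take $\kappa=(10N)^{4/3}\eta^{2/3}$, which is at least $10^4\eta^{-2}$. Then use $f(x^{(0)})\ge R^2/(2\kappa)$ and $4e^2\,10^{4/3}<900$. ∎

For $c\ge3/4$, say, we have $\gamma\ge1/8$. In the range of Theorem 4.5, the number of steps needed to reduce the error by a factor $\varepsilon\le1/10$ is then
$$\Theta\big(\eta^{-1/2}\kappa^{3/4}\log(1/\varepsilon)\big)$$
in the worst case, with absolute constants. This also describes the effect of tuning $c$. Narrowing the cone worsens the worst case, and at $\eta=\kappa^{-1/2}$ the advantage over gradient descent is gone.

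## 5. Non-smooth functions.

Now let $f=f_1+f_2$, where $f_1$ is convex with an $L$-Lipschitz gradient and $f_2$ is closed, proper and convex. Assume that $f$ attains its minimum. Fix a step $0<\alpha<1/L$ and put
$$y^+=\operatorname{prox}_{\alpha f_2}\big(y-\alpha\nabla f_1(y)\big),\qquad G(y)=(y-y^+)/\alpha .$$
In Definition 2.2 take $g_k=G(y_k)$ and $x_{k+1}=y_k^+$. An epoch is then the accelerated proximal gradient method [5], and the restart tests use the gradient mapping $G$.

**Theorem 5.1.** *Every $\eta$-justified restart rule for this method satisfies*
$$f(x^{(N)})-f^*\le\frac{900\,R^2}{\alpha\,(1-\alpha L)^{1/3}\,\eta^{2/3}N^{4/3}} .$$
*Theorem 4.2 holds with $\kappa=\max(1,1/(\alpha\mu))$ and with $\eta\sqrt{1-\alpha L}$ in place of $\eta$. The exponent $4/3$ cannot be improved.*

*Proof.* Rescale $f$ so that $\alpha=1$. Then $\nabla f_1$ is Lipschitz with constant $\theta<1$, the original value of $\alpha L$. The proofs of Theorems 3.5 and 4.2 used the step map only through the properties in Lemma 2.5. We verify these for
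$$h_p(u)=f_1(u+p)+f_2(u).$$
We have
$$\begin{aligned}f_1(u+p)&\ge f_1(y)+\nabla f_1(y)^T(u+p-y),\\ f_1(y^++p)&\le f_1(y)+\nabla f_1(y)^T(y^++p-y)+\tfrac\theta2\|G(y)-p\|^2,\\ f_2(u)&\ge f_2(y^+)+\big(G(y)-\nabla f_1(y)\big)^T(u-y^+).\end{aligned}$$
Adding the first and third inequalities and subtracting the second gives (3). Here $h_0=f$, and $f(y^+)\le f(y)$ follows from (4) with $u=y$.

For sharpness, take $f_1=0$ and let $f_2$ be the function $h$ that Lemma 2.5 associates with the example of Theorem 4.5. By (3), its proximal step is the gradient step of that example. The iterates and the minimizer are unchanged, and the error is no smaller. ∎

## 6. Conclusions.

A restart rule that waits for the gradient to change by a fixed fraction cannot reduce Nesterov's method to gradient descent. The rate $N^{-4/3}$ always survives, and cone based restart shows that no better rate holds for the whole class. The cone test has the optimal dependence on the condition number on quadratics, and asymptotically on twice differentiable strongly convex functions. Its global worst-case complexity has exponent exactly $3/4$.

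Three cases are not settled here. We do not claim that $4/3$ is sharp for the other individual tests in Lemma 2.4. Our proofs do not cover the heavy ball update used in [11]. In the non-smooth case they need a step strictly smaller than $1/L$.

## REFERENCES

[1] T. Alamo, P. Krupa, and D. Limon, *Restart FISTA with global linear convergence*, European Control Conference, 2019.

[2] L. Ambrosio, N. Gigli, and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, Birkhäuser, 2005.

[3] C. Bao, L. Chen, J. Li, and Z. Shen, *Accelerated gradient methods with gradient restart: global linear convergence*, arXiv:2401.07672, (2024).

[4] C. Bao, L. Chen, J. Li, and D. Sun, *On the nonoccurrence of gradient restart in Nesterov accelerated gradient method*, arXiv:2610.26546, (2026).

[5] A. Beck and M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci., 2 (2009), pp. 183–202.

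[6] M. X. Burns and J. Liang, *Improved analysis of restarted accelerated gradient and augmented Lagrangian methods via inexact proximal point frameworks*, arXiv:2602.17878, (2026).

[7] Y. Drori and M. Teboulle, *Performance of first-order methods for smooth convex minimization: a novel approach*, Math. Program., 145 (2014), pp. 451–482.

[8] B. Goujaud, A. Taylor, and A. Dieuleveut, *Provable non-accelerations of the heavy-ball method*, Math. Program., (2025).

[9] O. Güler, *New proximal point algorithms for convex minimization*, SIAM J. Optim., 2 (1992), pp. 649–664.

[10] J.-B. Hiriart-Urruty and M.-L. Mazure, *Formulations variationnelles de l'addition parallèle et de la soustraction parallèle d'opérateurs semi-définis positifs*, C. R. Acad. Sci. Paris, 302 (1986).

[11] C. Kizilkale, S. Chandrasekaran, and M. Gu, *Convergence rate of restarted accelerated gradient*, preprint.

[12] W. M. Moursi, V. Pavlovic, and S. A. Vavasis, *Accelerated gradient descent: a guaranteed bound for a heuristic restart strategy*, arXiv:2310.07674, (2023).

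[13] Y. Nesterov, *A method of solving a convex programming problem with convergence rate $O(1/k^2)$*, Soviet Math. Dokl., 27 (1983), pp. 372–376.

[14] B. O'Donoghue and E. Candès, *Adaptive restart for accelerated gradient schemes*, Found. Comput. Math., 15 (2015), pp. 715–732.

[15] J. Renegar and B. Grimmer, *A simple nearly optimal restart scheme for speeding up first-order methods*, Found. Comput. Math., 22 (2022), pp. 211–256.

[16] V. Roulet and A. d'Aspremont, *Sharpness, restart, and acceleration*, SIAM J. Optim., 30 (2020), pp. 262–289.

[17] W. Su, S. Boyd, and E. J. Candès, *A differential equation for modeling Nesterov's accelerated gradient method: theory and insights*, J. Mach. Learn. Res., 17 (2016), pp. 1–43.

[18] Y. Wu and B. Grimmer, *A parameter-free restart scheme without logarithmic overheads in sublinear regimes*, arXiv:2605.30502, (2026).
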